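# Subsidizing Bridges to Cross a River

Claude

*Autonomous unpublished manuscript*

**Abstract:** An operator sets tariffs on $m$ arcs of a network, the bridges. Each of $n$ clients then takes a cheapest path, which contains at most one bridge. An operator who must serve every client may have to charge negative tariffs, and we ask how well the resulting subsidy bill can be minimized. For markets in which no client would pay a positive tariff, we give a $\min\{m,n\}$-approximation algorithm. Unless FPT = W[1], no polynomial time algorithm achieves the ratio $(m+n)^{1-\varepsilon}$ for any $\varepsilon>0$. This holds with at most three bridges per client, for demands and costs written in binary. On the way we prove, under the same assumption, that the minimum satisfying assignment of a monotone circuit of size $s$ cannot be approximated within $s^{1-\varepsilon}$. For arbitrary markets, given a subsidy budget that suffices to serve everyone, we compute tariffs that spend at most $\min\{m,n\}$ times the budget and collect a $1/n$ fraction of the best income attainable within it. The factor $n$ cannot be improved to $n^{1-\varepsilon}$ unless P = NP.

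## 1. INTRODUCTION

River tariff pricing is a Stackelberg game between an operator, who prices some arcs of a network, and clients, who use at most one of these arcs each. Bouhtou, Grigoriev, van Hoesel, van der Kraaij, Spieksma, and Uetz [3] study this game and its *all-service* variant, in which no client may be lost to a competitor. They observe that this obligation can force negative tariffs and a negative optimal revenue. They set such instances aside, on the ground that an approximation ratio has no meaning for them.

Yet an operator who is bound to lose money has a well-defined goal, namely to lose as little as possible. This paper asks how closely that goal can be approached.

The problem is not a mirror image of revenue maximization. An arc that interferes with revenue can be closed. A subsidized arc may be indispensable for one client and attract many others, who all collect the subsidy. To keep them away, the operator may have to subsidize a second arc, which in turn attracts further clients. We will see that such chains can simulate any monotone circuit.

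### 1.1. Model

There are $m$ tariff arcs and $n$ clients. Client $k$ has a positive integral demand $d_k$ and is connected to a non-empty set $A_k$ of tariff arcs. Her path through $a\in A_k$ costs $c_{ka}$ per unit, plus the tariff $\tau_a$. Her best path without a tariff arc costs $u_k$. Costs are non-negative integers, and all numbers are written in binary.

We work with the *subsidy* $\sigma_a=-\tau_a$ and the *excess cost* $e_{ka}=c_{ka}-u_k$. Any integral excess costs can be realized by suitable $c_{ka}$ and $u_k$. The *gain* of client $k$ on arc $a$ is $\sigma_a-e_{ka}$, and her *best arcs* are the arcs of $A_k$ with largest gain. As in [3], ties are resolved in favor of the operator, so she selects a best arc $a(k)$ with smallest subsidy. She is *served* if her gain on it is non-negative.

A vector $\sigma\in\mathbb R^m$ is *feasible* if it serves all clients. Its *subsidy bill* and its *income* are

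$$S(\sigma)=\sum_k d_k\max\{\sigma_{a(k)},0\},\qquad I(\sigma)=\sum_k d_k\max\{-\sigma_{a(k)},0\}.$$

The all-service problem of [3] is to maximize $I(\sigma)-S(\sigma)$ over feasible $\sigma$.

The *river subsidy problem* (RSP) is the case in which all $e_{ka}\ge0$. Every served client then receives a non-negative subsidy. The income is zero, and the task is to minimize $S(\sigma)$. We denote the minimum by $S^{\mathrm{RSP}}$.

### 1.2. Applications

The RSP describes an operator under a universal service obligation who pays posted rebates on unattractive connections. It also describes an employer who posts one wage per job and needs every worker to accept some job.

For a small example, let a remote client with demand 1 be connected only to arc 1, with excess cost 10. Let a second client with demand 100 have excess cost 9 on arc 1 and 0 on arc 2. The subsidies $(10,0)$ draw both clients to arc 1, and the bill is 1010. The subsidies $(10,1)$ keep the second client on arc 2, and the bill is 110. So it pays to subsidize an arc whose only user needs no subsidy.

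### 1.3. Related Work

Without the service obligation, river tariff pricing is equivalent to unit-demand envy-free pricing with unlimited supply [11], and a uniform tariff is an $m$-approximation [3]. For the all-service problem with non-positive excess costs, Bouhtou et al. [3] give an $n$-approximation. They rule out the ratios $O(n^{1/2-\varepsilon})$ and $O(m^{1-\varepsilon})$ unless P = NP. Günlük [10] solves the all-service problem under a Monge condition. We know of no earlier approximation results for the RSP.

Suppose that $e_{ka}\in\{0,1\}$ depends only on $k$. The RSP is then weighted red-blue set cover [4] with a constant added to the objective, and the arcs play the role of the sets. Red-blue set cover has an $\tilde O(m^{1/3})$-approximation [6].

A more general problem is to satisfy a monotone circuit of size $s$ with as few true inputs as possible [1]. The following results on it are the closest to ours.

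- Dinur and Safra [9] prove NP-hardness of approximation within $2^{\log^{1-o(1)}s}$.
- Polynomial lower bounds, with exponents up to $1/2$, are known for it or for closely related problems under average-case conjectures on planted dense subgraphs [5, 6].
- Chlamtáč, Makarychev, and Vakilian [6] obtain a ratio $s^{1-\delta}$ for every fixed depth, with $\delta>0$ depending on the depth. They also sketch an integrality gap that approaches $s$ as the depth grows.
- Marx [14] shows that no ratio depending only on the optimum is achievable in fixed-parameter time, unless FPT = W[1].
- Umans [15] proves polynomial hardness for a variant in which only the computed function, and not the circuit, has to be monotone.

Our lower bound combines three known devices. The first is Marx's use of hash functions [14], which we run with polynomially large parameters. The second is the use of dispersers and expanders to amplify hardness [2, 15]. The third is self-composition [1, 2]. The new point is that once an expander has made the gap almost as large as the number of inputs, self-composition makes it almost as large as the whole circuit. Our algorithm fixes values in increasing order, in the spirit of ascending auctions [8] and of Knuth's generalization of Dijkstra's algorithm [13].

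### 1.4. Our Results

In Section 2.1, we prove that the RSP has no $(m+n)^{1-\varepsilon}$-approximation unless FPT = W[1], even with at most three arcs per client. The assumption FPT ≠ W[1] says that cliques of size $\kappa$ in graphs on $\nu$ vertices cannot be detected in time $f(\kappa)\nu^{O(1)}$ for any computable $f$. It follows from the Exponential Time Hypothesis; see [7]. The reduction uses demands and costs that are not polynomially bounded.

The main step is an $s^{1-\varepsilon}$ lower bound for monotone circuits under the same assumption. It is optimal up to $\varepsilon$, because setting all inputs to true is an $s$-approximation. To our knowledge, it is new.

In Section 2.2, we give a $\min\{m,n\}$-approximation for the RSP. In contrast, uniform subsidies have no guarantee in terms of $m$ and $n$.

In Section 3, we allow excess costs of both signs and measure income and subsidy separately. Given a sufficient budget, we approximate the two simultaneously, within factors $n$ and $\min\{m,n\}$. We also show that the ratio $n^{1-\varepsilon}$ for the income is NP-hard to achieve, which closes the gap between $n^{1/2-\varepsilon}$ and $n$ left in [3].

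## 2. RIVER SUBSIDIES: COMPLEXITY AND APPROXIMATION

We start with the lower bound, continue with an algorithm that nearly matches it, and then discuss the scope of the two results.

### 2.1. Complexity

A *monotone circuit* $C$ is an acyclic network of inputs and of AND and OR gates with fan-in two. One of its nodes is the output. Its *size* is the number of inputs and gates. We write $\mathrm{opt}(C)$ for the smallest number of true inputs that makes the output true.

We use the following explicit expanders.

**LEMMA 1** (Guruswami, Umans, and Vadhan [12, Theorem 1.3]): Fix $\alpha>0$. Given a set $V$ of size $\nu$ and an integer $2\le K\le\nu$, one can construct in polynomial time a set $W$ and subsets $\Gamma(v)\subseteq W$, $v\in V$, of size at most $t$, such that
$$t=O\big((\log\nu\,\log K)^{1+1/\alpha}\big),\qquad |W|\le t^2K^{1+\alpha},$$
and $\big|\bigcup_{v\in X}\Gamma(v)\big|\ge t|X|/2$ for all $X\subseteq V$ with $|X|\le K$.

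**THEOREM 1:** Let $\varepsilon>0$. Unless FPT = W[1], no polynomial time algorithm approximates $\mathrm{opt}(C)$ within $s^{1-\varepsilon}$ on monotone circuits $C$ of size $s$.

**PROOF:** We may take $\varepsilon<1$ rational. Put $\alpha=\varepsilon/5$. Let $H$ be a graph with vertex set $V$, $|V|=\nu$, and let $\kappa\ge2$. We use the supposed algorithm to decide whether $H$ has a clique of size $\kappa$.

Several estimates below hold *for large $\nu$*, meaning that $\nu$ exceeds a computable function of $\kappa$. Smaller graphs are handled by enumeration, in time depending only on $\kappa$. Put
$$K=\lceil\nu^{1/(3\kappa)}\rceil .$$

*Step 1: creating a gap.* Choose a prime $q$ with $\nu^{1/\kappa}\le q\le2\nu^{1/\kappa}$. Assign distinct polynomials $p_v$ over $\mathbb F_q$, of degree less than $\kappa$, to the vertices $v$.

The circuit $C_1$ has an input $x_v$ for each vertex. For $z,y,y'\in\mathbb F_q$, let $G(z,y,y')$ be the disjunction of $x_u\wedge x_v$ over all ordered pairs of adjacent vertices with $p_u(z)=y$ and $p_v(z)=y'$. Define
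$$C_1=\bigwedge_{z\in\mathbb F_q}\ \bigvee_{y\in\mathbb F_q^{\kappa}}\ \bigwedge_{1\le i<j\le\kappa}G(z,y_i,y_j).\tag{1}$$

Each $G(z,y,y')$ is built once. With fan-in two, the size is $O(q\nu^2+\kappa^2q^{\kappa+1})$. Since $q^\kappa\le2^\kappa\nu$, this is at most $\nu^4$ for large $\nu$.

If $v_1,\dots,v_\kappa$ form a clique, their inputs satisfy (1): for each $z$, take $y_i=p_{v_i}(z)$. Hence $\mathrm{opt}(C_1)\le\kappa$. Empty disjunctions are false and are eliminated in the usual way. If this makes the output constantly false, there is no clique and we stop.

Now suppose that $H$ has no clique of size $\kappa$, and that the inputs of $X\subseteq V$ satisfy (1). Assume that $v\mapsto p_v(z)$ is injective on $X$ for some $z$. Take a vector $y$ that satisfies the inner conjunction for this $z$. Each $y_i$ equals $p_{v_i}(z)$ for exactly one $v_i\in X$. The truth of $G(z,y_i,y_j)$ then says that $v_i$ and $v_j$ are adjacent. Thus $v_1,\dots,v_\kappa$ form a clique, a contradiction.

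So for every $z$, two polynomials of vertices in $X$ agree at $z$. Distinct polynomials agree in at most $\kappa-1$ points, and therefore $(\kappa-1)\binom{|X|}2\ge q$. For large $\nu$, this gives
$$\mathrm{opt}(C_1)\ge\sqrt{2q/\kappa}\ge K.$$

*Step 2: reducing the number of inputs.* Apply Lemma 1 to $V$, $K$, and $\alpha$. The circuit $C_2$ has input set $W$. It arises from $C_1$ by replacing each $x_v$ with the conjunction of the inputs in $\Gamma(v)$.

If there is a clique, then $\mathrm{opt}(C_2)\le\kappa t$. If not, every satisfying set of inputs contains $\Gamma(v)$ for at least $K$ vertices $v$, and so has size at least $tK/2$.

The number $t$ is polylogarithmic in $\nu$, whereas $K$ is at least a positive power of $\nu$. For large $\nu$, we thus have $\kappa t\le K^\alpha$, $t^2\le K^\alpha$, and $2\le K^\alpha$. Hence $C_2$ has size at most $\nu^5$ and at most $K^{1+2\alpha}$ inputs. Moreover,
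$$\mathrm{opt}(C_2)\le K^{\alpha}\ \text{ if there is a clique},\qquad \mathrm{opt}(C_2)\ge K^{1-\alpha}\ \text{ otherwise}.\tag{2}$$

*Step 3: composing.* Let $C^{(1)}=C_2$. Let $C^{(h+1)}$ arise from $C_2$ by replacing each input with the output of its own copy of $C^{(h)}$. These copies have disjoint inputs, so
$$\mathrm{opt}(C^{(h)})=\mathrm{opt}(C_2)^h .$$
The circuit $C^{(h)}$ consists of $1+|W|+\dots+|W|^{h-1}\le K^{(1+2\alpha)h}$ copies of $C_2$. In particular, the size of $C_2$ enters the size of $C^{(h)}$ only once, as a factor.

Choose the least $h$ for which $Z:=K^h$ is at least $\nu^{5/\alpha}$. Then $Z\le\nu^{5/\alpha+1}$, and $C^{(h)}$ has size
$$s\le\nu^5Z^{1+2\alpha}\le Z^{1+3\alpha}.$$
This is polynomial in $\nu$, with an exponent independent of $\kappa$.

By (2), if there is no clique, then $\mathrm{opt}(C^{(h)})\ge Z^{1-\alpha}$. If there is one, the approximation algorithm returns a value of at most
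$$Z^\alpha s^{1-5\alpha}\le Z^{\alpha+(1+3\alpha)(1-5\alpha)}=Z^{1-\alpha-15\alpha^2}<Z^{1-\alpha}.$$
The clique problem is therefore decided in time $f(\kappa)+\nu^{O(1)}$, and FPT = W[1]. □

We now represent gates by clients. The client of a gate is very expensive on the arc of that gate, and she stays away from it only if the arc of a predecessor is subsidized as well.

**THEOREM 2:** Let $\varepsilon>0$. Unless FPT = W[1], the RSP with binary encoded demands and costs has no polynomial time $(m+n)^{1-\varepsilon}$-approximation algorithm. This holds even if each client is connected to at most three tariff arcs.

**PROOF:** Let $C$ be a monotone circuit of size $s$ with output $o$. The *height* of a node $g$ is the length of a longest path from an input to $g$. Put
$$M=2s^2,\qquad P=M^s,\qquad \beta_g=M^{\mathrm{height}(g)} .$$
There is one tariff arc for every node. We say that node $g$ is *on* if $\sigma_g\ge\beta_g$. There are three kinds of clients.

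- The *output client* has demand $P/\beta_o$. She is connected only to $o$, with excess cost $\beta_o$.
- Each input $g$ has an *input client* with demand $P$. She is connected only to $g$, with excess cost 0.
- A *gate client* $(g,Q)$ consists of a gate $g$ and a set $Q$ of its immediate predecessors. An OR gate has one such client, with $Q$ containing both predecessors. An AND gate has one for each predecessor, with $Q$ a singleton. Client $(g,Q)$ has demand $sP/\beta_g$. She is connected to the arcs $a\in\{g\}\cup Q$, with excess costs $\beta_a-\min_{b\in Q}\beta_b$.

All excess costs are non-negative, all numbers have $O(s\log s)$ bits, and $m+n\le4s$.

Take an optimal satisfying assignment. Set $\sigma_g=\beta_g$ for the true nodes and $\sigma_g=0$ for the others. The output client is served. Every other client has an arc with excess cost 0 and is served too. The output client receives $P$ in total, and the input clients receive $\mathrm{opt}(C)P$.

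A gate client $(g,Q)$ receives at most $\beta_g/M$ per unit. This is clear if $g$ is false. If $g$ is true, then some $b\in Q$ is true. That arc is one of her best arcs, so she receives at most $\beta_b\le\beta_g/M$. There are at most $2s$ gate clients, and together they receive at most $2s\cdot sP/M=P$. Hence
$$S^{\mathrm{RSP}}\le(\mathrm{opt}(C)+2)P\le3\,\mathrm{opt}(C)\,P.\tag{3}$$

Conversely, from any feasible $\sigma$ we obtain a satisfying assignment with at most $S(\sigma)/P$ true inputs. If $S(\sigma)\ge sP$, we set all inputs to true. So assume that $S(\sigma)<sP$.

The output is on, because the output client is served. Let $g$ be a gate that is on. A client $(g,Q)$ cannot select $g$, since she would receive at least $sP$. She therefore selects some $b\in Q$, and comparing gains gives
$$\sigma_b-\beta_b\ge\sigma_g-\beta_g\ge0 .$$
So $b$ is on. Thus an OR gate that is on has a predecessor that is on, and an AND gate that is on has both predecessors on.

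Set the inputs that are on to true. By induction on the height, every node that is on is true, so the assignment satisfies $C$. Each of its true inputs contributes at least $P$ to $S(\sigma)$, as required.

By (3), an $(m+n)^{1-\varepsilon}$-approximation for the RSP approximates $\mathrm{opt}(C)$ within $3(4s)^{1-\varepsilon}$. This is at most $s^{1-\varepsilon/2}$ once $s$ exceeds a constant, and smaller circuits are solved by enumeration. Theorem 1 completes the proof. □

### 2.2. The Quality of Ascending Subsidies

For revenue maximization without the service obligation, one common tariff gives an $m$-approximation [3]. For the RSP, even $m-1$ different values give no such guarantee.

**EXAMPLE 1:** Take $n=m\ge2$ and an integer $r\ge2$. Client $k$ is connected only to arc $k$, with excess cost $r^k$ and demand $r^{m-k}$. Then $S^{\mathrm{RSP}}=mr^m$. If two arcs $k<k'$ carry the same subsidy in a feasible solution, client $k$ alone receives at least $r^{m+1}$. The ratio $r/m$ is unbounded. □

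Our algorithm therefore does not limit the number of different subsidies. It gives every arc the same budget instead. The next two lemmas hold for excess costs of arbitrary signs. Let $E=\max\{0,\max_{k,a}e_{ka}\}$.

**LEMMA 2:** If $\sigma$ is feasible, then so is the vector with entries $\min\{\lfloor\sigma_a\rfloor,E\}$, and no client receives more under it.

**PROOF:** Rounding down preserves all inequalities $\sigma_a\ge j$ and $\sigma_a-\sigma_b\ge j$ with $j$ integral. Each client's selected arc thus remains a best arc with non-negative gain. By the tie-breaking rule, she receives no more than before.

Next, truncate at $E$. If a client's selected arc has subsidy at most $E$, it remains a best arc with the same gain. Any other client still has non-negative gain on her old arc, and she now receives at most $E$. □

In particular, it suffices to consider integral subsidies of at most $E$, and optimal solutions exist.

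The *ascending procedure* takes an integral budget $B\ge0$ and an integral cap $\bar\sigma_a$ for each arc. Initially all arcs are *open*, and each round *fixes* the subsidy of one of them. For an open arc $a$ and an integer $x$, let $N_a(x)$ be the set of clients $k$ with $a\in A_k$ such that

1. $e_{ka}\le e_{kb}$ for all open $b\in A_k$, and
2. $x-e_{ka}>\sigma_b-e_{kb}$ for all fixed $b\in A_k$.

If all open arcs had subsidy $x$, these clients would have $a$ as a best arc and would strictly prefer it to every fixed arc. Let $D_a(x)$ be their total demand, and put
$$x_a=\max\{x\in\mathbb Z:\ x\le\bar\sigma_a,\ \ x\,D_a(x)\le B\}.\tag{4}$$
The round selects an open arc $a$ with smallest $x_a$ and fixes $\sigma_a=x_a$.

The budget condition in (4) holds for all $x\le0$, and $xD_a(x)$ is non-decreasing for $x\ge0$. Hence $x_a$ can be found by binary search, and the procedure runs in polynomial time. We call a run *successful* if its output is feasible.

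**LEMMA 3:** The output $\sigma$ of the ascending procedure has the following properties.

(a) If the run is successful, then $S(\sigma)\le\min\{m,n\}\,B$.

(b) If $\sigma^*$ is integral and feasible, with $\sigma^*\le\bar\sigma$ and $S(\sigma^*)\le B$, then $\sigma\ge\sigma^*$. In particular, the run is successful.

**PROOF:** We first show that the fixed values are non-decreasing from round to round. Suppose that $a$ is fixed at $x$, and let $b$ be another open arc. Before this step we have $x\le x_b$, so $x\le\bar\sigma_b$ and $xD_b(x)\le B$.

Fixing $a$ adds no client to $N_b(x)$. Indeed, condition 2 only becomes stricter. A client who newly satisfies condition 1 has $e_{ka}<e_{kb}$. For her, $x-e_{kb}<\sigma_a-e_{ka}$, so she violates condition 2. Hence $x_b\ge x$ also holds in the next round.

(a) Assign each client $k$ to the arc $a$ that was fixed first among her best arcs under $\sigma$. Since fixed values are non-decreasing, she receives $\sigma_a$ per unit.

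In the round that fixed $a$, she belonged to $N_a(\sigma_a)$. Condition 2 held because no arc fixed earlier is a best arc for her. Condition 1 held because an open arc $b$ with $e_{kb}<e_{ka}$ would end with $\sigma_b\ge\sigma_a$, and hence with a larger gain.

By (4), the clients assigned to one arc therefore contribute at most $B$ to $S(\sigma)$. At most $\min\{m,n\}$ arcs have clients assigned to them.

(b) Suppose otherwise, and consider the first round that fixes an arc $a$ with $\sigma_a<\sigma_a^*$. Put $x=\sigma_a+1$, so that $x\le\sigma_a^*\le\bar\sigma_a$. By the maximality in (4), we have $xD_a(x)>B$. In particular, $x>0$.

Let $k\in N_a(x)$. For every arc $b\in A_k$ fixed in an earlier round,
$$\sigma_a^*-e_{ka}\ \ge\ x-e_{ka}\ >\ \sigma_b-e_{kb}\ \ge\ \sigma_b^*-e_{kb}.$$
Under $\sigma^*$, client $k$ therefore selects an arc $b$ that is open in this round. Her gain on $b$ is at least her gain on $a$, so condition 1 gives
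$$\sigma_b^*\ \ge\ \sigma_a^*+e_{kb}-e_{ka}\ \ge\ x .$$
It follows that $S(\sigma^*)\ge xD_a(x)>B$, a contradiction.

Thus $\sigma\ge\sigma^*$. Raising subsidies keeps every client served, so $\sigma$ is feasible. □

**THEOREM 3:** The RSP has a polynomial time $\min\{m,n\}$-approximation algorithm.

**PROOF:** Set all caps to $E$. By Lemmas 2 and 3(b), every run with $B\ge S^{\mathrm{RSP}}$ is successful. The uniform subsidy $E$ is feasible, so $S^{\mathrm{RSP}}\le E\sum_kd_k$.

By binary search, we find a successful budget $B$ such that either $B=0$ or the run with budget $B-1$ fails. Since $S^{\mathrm{RSP}}$ is an integer, $B\le S^{\mathrm{RSP}}$. Lemma 3(a) gives the claim. □

### 2.3. Discussion

Unless FPT = W[1], Theorems 2 and 3 show that the best exponent of approximation for the RSP is 1, both in $m$ and in $n$. Recall that the ratio $\tilde O(m^{1/3})$ is achievable for red-blue set cover. There, no client can be lured from one subsidized arc to another with a smaller subsidy. The additional hardness of the RSP comes from such diversions, nested to a large depth. The depth of our circuits grows with $\kappa$, and by the algorithm of [6], Theorem 1 cannot hold for all $\varepsilon$ at any one fixed depth.

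Three cases are not covered. We do not prove the lower bounds under the weaker assumption P ≠ NP. Our reduction uses a new order of magnitude for each level of the circuit, so it does not apply to unit demands or to polynomially bounded costs. It also needs three arcs for the client of an OR gate, which leaves open the case of two arcs per client.

## 3. INCOME AND SUBSIDY TOGETHER

We now allow excess costs of both signs. The optimal net revenue may then be zero or negative, but income and subsidy bill can still be approximated separately. Call an integral budget $B\ge0$ *sufficient* if some feasible $\sigma$ has $S(\sigma)\le B$. Let $I_B$ be the largest income of such a solution. If all excess costs are non-positive, the budget 0 is sufficient.

We first strengthen the lower bound of [3, Theorem 5]. We adapt its reduction from INDEPENDENT SET by collecting income from tuples of vertices. As in that reduction, each client is connected to only some of the arcs.

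**THEOREM 4:** Let $\varepsilon>0$ and let $\Delta\ge2$ be a fixed integer. Unless P = NP, no polynomial time algorithm always finds a feasible solution with income at least $I_0/n^{1-\varepsilon}$, and none always finds one with income at least $I_0/m^{\Delta-\varepsilon}$. This holds for unit demands, excess costs in $\{-1,0\}$, and at most $\Delta$ arcs per client, whatever subsidies the algorithm pays.

**PROOF:** Let $H$ be a graph with $m$ vertices and independence number $\iota$. Introduce a tariff arc for every vertex. For every edge, introduce a client with excess cost 0 on the arcs of its two ends. For every ordered $\Delta$-tuple of vertices, repetitions allowed, introduce a client with excess cost $-1$ on the arcs of the tuple. All demands are 1, and $n\le2m^\Delta$.

Charge tariff 1 on a maximum independent set and tariff 0 elsewhere. This serves all clients without subsidies and yields income $\iota^\Delta$.

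Conversely, take any feasible solution, and let $U$ be the set of vertices with positive tariff. The edge clients are served, so $U$ is independent, and these clients yield no income. A tuple client pays at most 1. She selects her cheapest arc, so she pays a positive amount only if her whole tuple lies in $U$. The income is thus at most $|U|^\Delta$.

An algorithm with ratio $\rho$ therefore finds an independent set of size at least $\iota/\rho^{1/\Delta}$. For both ratios in the theorem, $\rho^{1/\Delta}=O(m^{1-\delta})$ with some $\delta>0$. Zuckerman [16] proved that approximating INDEPENDENT SET on $m$ vertices within $m^{1-\delta}$ is NP-hard for every $\delta>0$. □

With $\Delta=2$, the theorem shows that the $n$-approximation of [3] is essentially optimal. Since $\Delta$ is arbitrary, it also excludes every ratio polynomial in $m$ for the income, in contrast to Theorem 3 for the subsidy bill.

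On the positive side, we combine the ascending procedure with the idea of [3, Theorem 6], which is to guess the most profitable client and her arc.

**THEOREM 5:** For arbitrary excess costs and a sufficient budget $B$, one can compute in polynomial time a feasible $\sigma$ with
$$I(\sigma)\ge I_B/n\qquad\text{and}\qquad S(\sigma)\le\min\{m,n\}\,B .$$

**PROOF:** By Lemma 2, there is an integral feasible $\sigma^*$ with all entries at most $E$, with $S(\sigma^*)\le B$, and with $I(\sigma^*)=I_B$.

We run the ascending procedure several times with budget $B$, and return the output of largest income among the successful runs. Lemma 3(a) gives the bound on $S$. The first run has all caps equal to $E$. It is successful by Lemma 3(b), which settles the case $I_B=0$.

For a client $j$, an arc $b\in A_j$, and an integer $1\le\pi\le-e_{jb}$, consider the caps
$$\bar\sigma_a=\min\{E,\ -\pi+e_{ja}-e_{jb}\}\quad(a\in A_j),\qquad \bar\sigma_a=E\quad(a\notin A_j).$$
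Here $\bar\sigma_b=-\pi$ is negative, so (4) yields $\sigma_b=-\pi$. The other caps make $b$ a best arc of client $j$. If the run is successful, she therefore pays at least $\pi$ per unit, and $I(\sigma)\ge d_j\pi$.

For each pair $(j,b)$ for which the run with $\pi=1$ succeeds, we use binary search to find a successful $\pi$ such that either $\pi=-e_{jb}$ or the run with $\pi+1$ fails.

Suppose that $I_B>0$. Under $\sigma^*$, some client $j$ selects an arc $b$ with tariff $\pi^*=-\sigma_b^*\ge1$ and $d_j\pi^*\ge I_B/n$. She is served, so $\pi^*\le-e_{jb}$. Since $b$ is one of her best arcs,
$$\sigma_a^*\le-\pi^*+e_{ja}-e_{jb}\qquad\text{for all }a\in A_j .$$
Hence $\sigma^*$ respects the caps for every $\pi\le\pi^*$, and all these runs are successful by Lemma 3(b). The search for this pair thus ends with $\pi\ge\pi^*$, and the income is at least $I_B/n$. □

Both factors in Theorem 5 have the best possible exponent. For the income this is Theorem 4, assuming P ≠ NP. For the subsidy bill, a binary search over $B$ turns any guarantee into an equal approximation ratio for the RSP, so Theorem 2 applies, assuming FPT ≠ W[1].
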